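# Minimax Duality for MIMO Interference Networks: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dotzler, Riemensberger, and Utschick stated that a MIMO interference network and its dual network have the same min-max weighted sum-rate under linear conic constraints. We show that this statement is false: for a network with two scalar links, the two values are $\log(9/4)$ and $\log 3$. We then give a short proof of a corrected theorem, in which min-max is replaced by max-min. It assumes that the feasible sets of the two networks are polar to each other and that the original nullspace conditions also cover the cross channels. Both assumptions hold if the constraints are strictly feasible, in particular for positive definite constraint matrices. The corrected theorem retains all three original conclusions: solutions exist, the optimal values agree, and variables and Lagrangian multipliers exchange roles. Examples show that none of the three changes can be dropped. The min-max statement is recovered if the constraints are strictly feasible and one of the two utilities is concave in the transmit covariances. The proofs rest on a single function whose two partial conjugates are the downlink and the uplink utility.

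**Keywords:** MIMO; interference network; duality; worst-case noise; convex conjugate

## 1. Introduction

Network dualities compare a network with the one obtained by reversing all of its links. They are available for signal-to-interference-and-noise ratios [2], for mean square errors (MSE) [3], and for rates [4,5]. The best known instance connects the broadcast channel (BC) with the multiple access channel (MAC). For a single linear power constraint, Liu et al. [6] extended the rate duality to general interference networks and described the optimal covariances by polite water-filling.

Yu [7] explained the sum-capacity duality as Lagrangian duality for a game between transmit and noise covariance. Broadcast channels with several transmit constraints are treated in [8,9]. Multipliers for the interference plus noise covariances are identified with dual transmit covariances in [1,10] and, for the BC-MAC pair, in recent work by Shen and Yu [11]. Singular least favorable noise in the sum-capacity problem is handled by fractional programming in [12].

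Dotzler, Riemensberger, and Utschick [1, Theorem 1] stated a minimax duality for arbitrary interference networks with linear conic constraints. The aim of the present work was a simpler proof of that theorem. **No proof of it exists, because the theorem is false as stated.** It already fails for two scalar links with unit gains and individual power constraints. We therefore prove a corrected statement.

Our contributions are the following.

- We give the counterexample (Proposition 1) and locate the invalid step in [1].
- We prove all conclusions of [1, Theorem 1] for the max-min problems, assuming that the feasible sets are polar to each other and that the nullspace conditions hold for all channels (Theorem 1). The network topology is arbitrary, and channels and optimal noise covariances may be singular.
- We prove the original min-max conclusions for strictly feasible constraints when one utility is concave in the transmit covariances (Theorem 2). This covers a single link and the BC-MAC pair with weight-matched order and a constraint on the sum of the transmit covariances.

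The main tool is the convex conjugate of the rate with respect to the interference plus noise covariance. Khan [13] introduced it for single-stream links and noted its joint concavity in the scalar case. Shen [14] computed the matrix version. Both use it to design algorithms that refine the weighted MSE method [15]. What we add is the observation that the conjugate is the same function for the downlink and the uplink, which turns both max-min problems into one maximization. This replaces the polite water-filling identities, the subdifferential computation, and the sum-power duality on which [1] relies. The facts about polar sets that we need are known from the theory of dual sections [16] and convex corners [17], and we include their short proofs.

Section 2 introduces the model, and Section 3 contains the counterexample and the theorems. Applications follow in Section 4 and the proofs in Section 5. The appendices treat the constraint sets and give two further counterexamples.

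Regarding notation, a covariance without a link index is a tuple, such as $Q=(Q_1,\dots,Q_K)$. Products and the relations $\succeq,\succ$ apply to tuples componentwise, and $\langle X,Y\rangle=\sum_k\operatorname{tr}(X_kY_k)$ for Hermitian tuples. We write $|\cdot|$ for the determinant, $(\cdot)^H$ for the conjugate transpose, and $(\cdot)^+$ for the pseudoinverse. Logarithms are natural, and $0\cdot\infty=0$.

## 2. System Model

The network has $K$ links with weights $w_k\ge0$. The channel from transmitter $i$ to receiver $k$ is $H_{ki}\in\mathbb C^{m_k\times n_i}$. We assume throughout that $w_kH_{kk}\neq0$ for some $k$, since otherwise the utilities vanish identically.

The downlink has transmit covariances $Q$ and noise covariances $R$. The uplink has transmit covariances $\Sigma$ and noise covariances $\Omega$. The interference plus noise covariances are

$$S_k=R_k+\sum_{i\ne k}H_{ki}Q_iH_{ki}^H,\qquad \Psi_k=\Omega_k+\sum_{i\ne k}H_{ik}^H\Sigma_iH_{ik}.\tag{1}$$

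For a disturbance covariance $S\succeq0$ and a received signal covariance $T\succeq0$, the mutual information is

$$r(S,T)=\lim_{\epsilon\downarrow0}\log\left|I+(S+\epsilon I)^{-1}T\right|.\tag{2}$$

It equals $\log|I+S^+T|$ if the range of $T$ lies in the range of $S$, and it is infinite otherwise. For $S\succ0$ we have

$$r(S,T)=\int_0^1\operatorname{tr}\left(T(S+uT)^{-1}\right)du .$$

Matrix inversion is convex and order reversing, so $r$ is convex and non-increasing in $S\succ0$ (see also [18]). The limit in (2) is thus a supremum. Hence $r(\cdot,T)$ is convex, non-increasing, and lower semicontinuous on all $S\succeq0$. The utilities are

$$W_D(R,Q)=\sum_kw_k\,r(S_k,H_{kk}Q_kH_{kk}^H),\qquad W_U(\Omega,\Sigma)=\sum_kw_k\,r(\Psi_k,H_{kk}^H\Sigma_kH_{kk}).\tag{3}$$

### 2.1. Linear Conic Constraints

As in [1], let $B$ and $C$ be Hermitian tuples with $\langle B,B\rangle=\langle C,C\rangle=b>0$. Let $\mathbb RB\oplus\mathcal Y\oplus\mathcal Y^\perp$ and $\mathbb RC\oplus\mathcal Z\oplus\mathcal Z^\perp$ be orthogonal decompositions of the spaces of Hermitian tuples with sizes $m_k$ and $n_k$, respectively. They define four affine spaces:

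$$\mathcal A_Q=C+\mathcal Z,\qquad \mathcal A_\Omega=C+\mathcal Z^\perp,\qquad \mathcal A_\Sigma=B+\mathcal Y,\qquad \mathcal A_R=B+\mathcal Y^\perp .$$

The feasible set for $Q$ is

$$\mathcal F_Q=\{Q:\ 0\preceq Q\preceq A\text{ for some }A\in\mathcal A_Q\},$$

and $\mathcal F_\Omega,\mathcal F_\Sigma,\mathcal F_R$ are defined in the same way. By orthogonality, the inner product equals $b$ on $\mathcal A_\Omega\times\mathcal A_Q$ and on $\mathcal A_R\times\mathcal A_\Sigma$. Feasible tuples therefore satisfy

$$\langle\Omega,Q\rangle\le b,\qquad\langle R,\Sigma\rangle\le b.\tag{4}$$

The *polar* of a set $\mathcal F$ is $\mathcal F^\circ=\{X\succeq0:\langle X,Y\rangle\le b\ \ \forall Y\in\mathcal F\}$. The *constant nullspace* $\mathcal N_k(\mathcal A)$ consists of the vectors $v$ with $A_kv=0$ for every positive semidefinite $A\in\mathcal A$. We use two assumptions.

- **(A1)** The sets $\mathcal F_Q$ and $\mathcal F_\Omega$ are the polars of each other, and so are $\mathcal F_\Sigma$ and $\mathcal F_R$.
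- **(A2)** For all $k,i$, the matrix $H_{ki}$ vanishes on $\mathcal N_i(\mathcal A_Q)$ and $\mathcal N_i(\mathcal A_\Omega)$, and $H_{ki}^H$ vanishes on $\mathcal N_k(\mathcal A_\Sigma)$ and $\mathcal N_k(\mathcal A_R)$.

Conditions (C1)–(C4) of [1] are the case $i=k$ of (A2). We call the constraints *strictly feasible* if each of the four affine spaces contains a positive definite tuple. This is the case whenever $B\succ0$ and $C\succ0$.

**Lemma 1.** *Strictly feasible constraints satisfy (A1) and (A2).*

**Proof.** The proof is given in Appendix A. □

### 2.2. Optimization Problems and Optimality Conditions

We distinguish the min-max problems

$$C_D=\inf_{R\in\mathcal F_R}\ \sup_{Q\in\mathcal F_Q}W_D(R,Q),\qquad C_U=\inf_{\Omega\in\mathcal F_\Omega}\ \sup_{\Sigma\in\mathcal F_\Sigma}W_U(\Omega,\Sigma)\tag{5}$$

from the max-min problems

$$V_D=\sup_{Q\in\mathcal F_Q}\ \inf_{R\in\mathcal F_R}W_D(R,Q),\qquad V_U=\sup_{\Sigma\in\mathcal F_\Sigma}\ \inf_{\Omega\in\mathcal F_\Omega}W_U(\Omega,\Sigma).\tag{6}$$

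A *solution* is a pair that attains both the outer and the inner optimum. We always have $V_D\le C_D$ and $V_U\le C_U$.

We call feasible pairs $(R,Q)$ and $(\Omega,\Sigma)$ *reciprocal* if the following conditions hold for some $\gamma>0$. First, there are slack tuples $N,L\succeq0$ with

$$R\in\mathcal A_R,\quad \Omega\in\mathcal A_\Omega,\quad Q+N\in\mathcal A_Q,\quad \Sigma+L\in\mathcal A_\Sigma,\quad \langle\Omega,N\rangle=\langle R,L\rangle=0.\tag{7}$$

Second, for every $k$, with $H=H_{kk}$ and the projector $\Pi_k=S_kS_k^+$,

$$\gamma\Psi_k=w_kH^H(S_k+HQ_kH^H)^+H+\Delta_k,\qquad \Delta_k\succeq0,\qquad\operatorname{tr}(\Delta_kQ_k)=0,\tag{8}$$

$$\gamma\,\Pi_k\Sigma_k\Pi_k=w_kS_k^+-w_k(S_k+HQ_kH^H)^+.\tag{9}$$

Third, (8) and (9) also hold with $(S,Q,H)$ and $(\Psi,\Sigma,H^H)$ interchanged.

These are the optimality conditions of [1, Table 1]. The downlink variables $(R,Q,S)$ have the multipliers $\gamma(\Omega,\Sigma,\Psi)$, and the uplink variables $(\Omega,\Sigma,\Psi)$ have the multipliers $\gamma(R,Q,S)$. For singular $S_k$, Equation (9) is the subgradient condition in the form used in [1, Appendix I]. Our proof also gives the subgradient inequality itself, see (20).

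## 3. Minimax Duality with Linear Conic Constraints

Theorem 1 of [1] asserts that, under (C1)–(C4), the min-max problems (5) have reciprocal solutions and $C_D=C_U$.

**Proposition 1.** *There is a network with strictly feasible constraints that satisfies all hypotheses of [1, Theorem 1] and has $C_D=\log(9/4)$ and $C_U=\log3$.*

**Proof.** Take two scalar links with $w_1=w_2=1$ and $H_{ki}=1$ for all $k,i$. Let

$$B=C=(1,1),\qquad \mathcal Z=\mathcal Y^\perp=\{0\},\qquad \mathcal Z^\perp=\mathcal Y=\{(t,-t):t\in\mathbb R\}.$$

The decompositions are orthogonal, $b=2$, and (C1)–(C4) hold because $B,C\succ0$.

The downlink constraints are $Q_k\le1$ and $R_k\le1$. The worst noise is $R=(1,1)$, and it gives

$$W_D=\log\frac{(1+Q_1+Q_2)^2}{(1+Q_1)(1+Q_2)}.$$

The fraction is convex in each variable separately, so its maximum over $[0,1]^2$ is attained at a vertex. The vertex values are $1,2,2,9/4$. Hence $C_D=\log(9/4)$.

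The uplink constraints are $\Sigma_1+\Sigma_2\le2$ and $\Omega_1+\Omega_2\le2$. Every feasible $\Omega$ has a component $\Omega_k\le1$, and giving all power to that link yields at least $\log3$. For $\Omega=(1,1)$ and any feasible $\Sigma$,

$$W_U=\log\frac{(1+\Sigma_1+\Sigma_2)^2}{1+\Sigma_1+\Sigma_2+\Sigma_1\Sigma_2}\le\log(1+\Sigma_1+\Sigma_2)\le\log3.$$

Hence $C_U=\log3$. □

The corrected duality lets the transmitters choose first.

**Theorem 1.** *Assume (A1) and (A2), which hold in particular for strictly feasible constraints. Then both max-min problems (6) have a solution, $V_D=V_U<\infty$, and the two solutions can be chosen to be reciprocal.*

The original order of optimization is valid under a concavity assumption.

**Theorem 2.** *Assume that the constraints are strictly feasible and that $W_U(\Omega,\cdot)$ is concave on $\{\Sigma\succeq0\}$ for every positive definite $\Omega\in\mathcal A_\Omega$. Then $C_D=C_U=V_D=V_U$, and there are reciprocal pairs that solve both (5) and (6). The same holds if the corresponding concavity assumption is made for the downlink instead.*

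**Remark 1.** Theorem 1 differs from the statement in [1] by the order of optimization, by (A1), and by the cross channels in (A2). None of these changes can be dropped. Proposition 1 shows this for the order. Without (A1), the values can differ even for a single link. Without the cross-channel conditions, a solution need not exist. The last two examples are in Appendix C.

**Remark 2.** The normalization $\langle B,B\rangle=\langle C,C\rangle$ does not restrict the downlink. Scaling the noise by $t>0$ and all channels by $\sqrt t$ leaves $W_D$ unchanged.

## 4. Applications

We first describe consequences of the theorems and defer their proofs to Section 5.

### 4.1. Relationship to Existing Work

In this subsection, $B\succ0$ and $C\succ0$. In each of the following three cases, all conclusions of [1, Theorem 1] hold as originally stated.

#### 4.1.1. A Single Link

For $K=1$, the utility is concave in the transmit covariance, so Theorem 2 applies. This is the setting of Yu's duality [7]. It includes the instances used for the Sato bound and the worst-case noise capacity in [1, Section 4.1].

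#### 4.1.2. Fixed Noise and a Generalized Sum-Power Constraint

Let $\mathcal Y^\perp=\{0\}$ and $\mathcal Z^\perp=\{0\}$. Then $B$ and $C$ are worst-case noise covariances for all transmit covariances, so the order of optimization is irrelevant. For any network, Theorem 1 gives

$$\max_{Q\succeq0,\ \langle C,Q\rangle\le b}W_D(B,Q)=\max_{\Sigma\succeq0,\ \langle B,\Sigma\rangle\le b}W_U(C,\Sigma).$$

This is the weighted sum-rate form of the duality in [6].

#### 4.1.3. Broadcast and Multiple Access Channel

Let $w_1\ge\dots\ge w_K\ge w_{K+1}=0$. Set $H_{ki}=H_k$ for $i\ge k$ and $H_{ki}=0$ for $i<k$. Suppose that the transmit constraint acts only on $\sum_kQ_k$, in the sense that $\mathcal Z$ contains every tuple whose components sum to zero.

Each $\Omega\in\mathcal A_\Omega$ is orthogonal to these tuples, so all its components equal one matrix $\Omega'$. For $\Omega'\succ0$,

$$W_U(\Omega,\Sigma)=\sum_k(w_k-w_{k+1})\log\Big|\Omega'+\sum_{i\le k}H_i^H\Sigma_iH_i\Big|-w_1\log|\Omega'|.$$

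This is concave in $\Sigma$, and Theorem 2 applies.

### 4.2. General Convex Constraints

An extension to convex transmit constraints is proposed as future work in [1, Section 5.7]. For the max-min problems, our proof gives the following result. Call a set of positive semidefinite tuples a *convex corner* if it is compact and convex, contains a positive definite tuple, and contains every $X\succeq0$ that lies below one of its elements (compare [17]).

**Corollary 1.** *Let $\mathcal F_Q$ and $\mathcal F_R$ be convex corners. Fix $b>0$ and put $\mathcal F_\Omega=\mathcal F_Q^\circ$ and $\mathcal F_\Sigma=\mathcal F_R^\circ$. Then both problems (6) have a solution, and $V_D=V_U$.*

**Proof.** By Appendix A, these sets satisfy (A1), and each contains a positive definite tuple. Lemma 3 below and the first step of Section 5.3 use no other property of the feasible sets. □

For example, any network with white noise and per-link power limits $p_k>0$ satisfies

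$$\max_{Q\succeq0,\ \operatorname{tr}Q_k\le p_k}W_D(I,Q)=\max_{\Sigma\succeq0,\ \sum_k\operatorname{tr}\Sigma_k\le b}\ \ \min_{\lambda\ge0,\ \sum_k\lambda_kp_k=b}W_U\big((\lambda_1I,\dots,\lambda_KI),\Sigma\big).$$

By Proposition 1, the maximum and the minimum on the right cannot be exchanged in general.

## 5. Proof of the Theorems

We use two classical results in finite-dimensional Euclidean spaces.

*Minimax theorem* [19]. Let $\mathcal U$ and $\mathcal V$ be nonempty convex sets with $\mathcal U$ compact. Let $g:\mathcal U\times\mathcal V\to\mathbb R$ be continuous, convex in $u$, and concave in $v$. Then $\min_u\sup_vg=\sup_v\min_ug$, and the minimum on the left is attained.

*Fenchel–Moreau theorem* [20, Theorem 12.2]. Let $g$ be convex and lower semicontinuous, with values in $(-\infty,\infty]$, and finite somewhere. Put $g_*(y)=\inf_x\{g(x)+\langle x,y\rangle\}$. Then $g(x)=\sup_y\{g_*(y)-\langle x,y\rangle\}$.

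### 5.1. One Function for Both Networks

Consider one link with channel $H$ and weight $w\ge0$. For matrices $\Sigma,Q\succeq0$, define

$$\varphi(\Sigma,Q)=\inf_{S\succ0}\left\{w\,r(S,HQH^H)+\operatorname{tr}(S\Sigma)\right\}.\tag{10}$$

This is the conjugate of [13,14]. Those papers contain (11) for positive definite $S$ and a closed form of (13).

**Lemma 2.** *The function $\varphi$ is continuous and jointly concave, and $\varphi(t\Sigma,Q)=\varphi(\Sigma,tQ)$ for $t\ge0$. For all $S,\Psi,\Sigma,Q\succeq0$,*

$$w\,r(S,HQH^H)=\sup_{\Sigma'\succeq0}\{\varphi(\Sigma',Q)-\operatorname{tr}(S\Sigma')\},\tag{11}$$

$$w\,r(\Psi,H^H\Sigma H)=\sup_{Q'\succeq0}\{\varphi(\Sigma,Q')-\operatorname{tr}(\Psi Q')\}.\tag{12}$$

**Proof.** As an infimum of jointly concave functions of $(\Sigma,Q)$, the function $\varphi$ is jointly concave.

By (2), the infimum in (10) does not change if all $S\succeq0$ are admitted. It would be $-\infty$ for a Hermitian $\Sigma$ with $v^H\Sigma v<0$, as the choice $S=I+tvv^H$ with $t\to\infty$ shows. So (11) is the Fenchel–Moreau theorem for $w\,r(\cdot,HQH^H)$, extended by $+\infty$ outside the semidefinite cone.

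Next, for $t\ge0$ let

$$f(t)=\inf_{s>0}\{w\log(1+t/s)+s\}.$$

This function is concave and satisfies $0\le f(t)\le2\sqrt{wt}$, so it is continuous on $[0,\infty)$. We claim that

$$\varphi(\Sigma,Q)=\sum_jf(\lambda_j),\quad\text{where the }\lambda_j\text{ are the eigenvalues of }\Sigma HQH^H.\tag{13}$$

For $\Sigma\succ0$, write $\Sigma^{1/2}HQH^H\Sigma^{1/2}=UDU^H$ with $U$ unitary and $D=\operatorname{diag}(\lambda_j)$. The substitution $X=U^H\Sigma^{1/2}S\Sigma^{1/2}U$ turns the objective of (10) into $w\,r(X,D)+\operatorname{tr}X$. This is convex in $X$ and invariant under $X\mapsto EXE$ for every diagonal sign matrix $E$. Averaging over all $E$ shows that diagonal $X$ suffice, which gives (13).

For singular $\Sigma$, apply this to $\Sigma+\epsilon I$ and let $\epsilon\downarrow0$. The left side converges because the infima over $\epsilon$ and $S$ commute. The right side converges by continuity.

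Equation (13) gives the continuity and the scaling rule. Finally, $\Sigma HQH^H$ and $QH^H\Sigma H$ have the same nonzero eigenvalues. So the function (10) for the channel $H^H$ is $\varphi$ with its arguments exchanged, and (11) for that channel is (12). □

Let $\varphi_k$ be the function (10) for $H_{kk}$ and $w_k$. For tuples $\Sigma,Q\succeq0$, define

$$\Phi(\Sigma,Q)=\sum_k\varphi_k(\Sigma_k,Q_k),\qquad G(\Sigma,Q)=\sum_k\sum_{i\ne k}\operatorname{tr}(\Sigma_kH_{ki}Q_iH_{ki}^H),\qquad F=\Phi-G.$$

Then $F(t\Sigma,Q)=F(\Sigma,tQ)$. Inserting (1) into (11) and (12) and summing over the links gives

$$W_D(R,Q)=\sup_{\Sigma\succeq0}\{F(\Sigma,Q)-\langle R,\Sigma\rangle\},\qquad W_U(\Omega,\Sigma)=\sup_{Q\succeq0}\{F(\Sigma,Q)-\langle\Omega,Q\rangle\}.\tag{14}$$

### 5.2. The Common Maximization Problem

**Lemma 3.** *Assume (A1), and assume that each feasible set contains a positive definite tuple. Then there are $\gamma>0$ and feasible $R,Q,\Omega,\Sigma$ such that*

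*(a) $V_D=V_U=F(\gamma\Sigma,Q)-\gamma b$;*

*(b) $\langle R,\Sigma\rangle=\langle\Omega,Q\rangle=b$;*

*(c) with $S$ and $\Psi$ given by (1), the pair $(\Sigma,Q)$ maximizes*

$$\Lambda_{R,\Omega}(\Sigma',Q')=\Phi(\gamma\Sigma',Q')-\gamma\langle S,\Sigma'\rangle-\gamma\langle\Psi,Q'\rangle\tag{15}$$

*over all $\Sigma',Q'\succeq0$.*

**Proof.** Each feasible set is the polar of a set that contains a positive definite tuple, so it is compact and convex. For $\Sigma,Q\succeq0$, put

$$\rho(\Sigma)=\frac1b\max_{R\in\mathcal F_R}\langle R,\Sigma\rangle,\qquad \omega(Q)=\frac1b\max_{\Omega\in\mathcal F_\Omega}\langle\Omega,Q\rangle .$$

These functions are continuous, convex, positively homogeneous, and positive except at zero. By (A1), $\mathcal F_\Sigma=\{\rho\le1\}$ and $\mathcal F_Q=\{\omega\le1\}$. Define

$$J(\Sigma,Q)=F(\Sigma,Q)-b\,\rho(\Sigma)\,\omega(Q),\qquad V=\sup_{\Sigma,Q\succeq0}J(\Sigma,Q).\tag{16}$$

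Note that $J(t\Sigma,Q/t)=J(\Sigma,Q)$ for $t>0$, and that $J=0$ if one argument is zero.

*Equal values.* By (14) and the minimax theorem,

$$\min_{R\in\mathcal F_R}W_D(R,Q)=\sup_{\Sigma\succeq0}\{F(\Sigma,Q)-b\rho(\Sigma)\}.\tag{17}$$

The expression in braces is at most $J$ if $\omega(Q)\le1$, and it equals $J$ if $\omega(Q)=1$. Every pair with $Q\ne0$ can be rescaled to $\omega(Q)=1$ without changing $J$. Hence $V_D=V$. The same argument for the uplink gives $V_U=V$.

*Attainment.* For a feasible $Q\succ0$, the utility is positive for every $R$, and the minimum in (17) is attained. So $V>0$. By rescaling,

$$V=\sup\{F(\gamma\Sigma,Q)-\gamma b:\ \gamma\ge0,\ \rho(\Sigma)=\omega(Q)=1\}.$$

Here $(\Sigma,Q)$ ranges over a compact set. On this set, $F(\gamma\Sigma,Q)\le\Phi(\gamma\Sigma,Q)=O(\sqrt\gamma)$ uniformly, by (13). The supremum is therefore finite and attained at some $(\gamma,\Sigma,Q)$. Since $V>0$, we have $\gamma>0$. This proves (a), and we fix this maximizer.

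*Multipliers.* For $\Sigma',Q'\succeq0$, let

$$\Lambda(\Sigma',Q')=\Phi(\gamma\Sigma',Q')-\gamma\left[G(\Sigma',Q)+G(\Sigma,Q')+b\rho(\Sigma')+b\omega(Q')\right].$$

Consider the segment $(\Sigma^t,Q^t)=(1-t)(\Sigma,Q)+t(\Sigma',Q')$ for $0\le t\le1$. The function $\Phi$ is concave and $G$ is bilinear. By convexity of $\rho$ and $\omega$,

$$\rho(\Sigma^t)\,\omega(Q^t)\le\big(1-t+t\rho(\Sigma')\big)\big(1-t+t\omega(Q')\big).$$

Expanding in $t$ gives

$$V\ge J(\gamma\Sigma^t,Q^t)\ge V+t\left[\Lambda(\Sigma',Q')-\Lambda(\Sigma,Q)\right]+O(t^2).\tag{18}$$

So $(\Sigma,Q)$ maximizes $\Lambda$.

By (1), $\Lambda$ is the minimum of $\Lambda_{R,\Omega}$ over $(R,\Omega)\in\mathcal F_R\times\mathcal F_\Omega$. The function $\Lambda_{R,\Omega}(\Sigma',Q')$ is affine in $(R,\Omega)$ and concave in $(\Sigma',Q')$. The minimax theorem thus provides a feasible $(R,\Omega)$ with

$$\sup_{\Sigma',Q'\succeq0}\Lambda_{R,\Omega}(\Sigma',Q')=\Lambda(\Sigma,Q)\le\Lambda_{R,\Omega}(\Sigma,Q).$$

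The inequality must be an equality, which gives (c) and $\langle R,\Sigma\rangle+\langle\Omega,Q\rangle=2b$. Each of the two terms is at most $b$, so (b) follows. □

Lemmas 1 and 3 cover strictly feasible constraints. For the general case, one removes the constant nullspaces.

**Lemma 4.** *The conclusion of Lemma 3 holds under (A1) and (A2).*

**Proof.** The proof is given in Appendix B. □

### 5.3. Proof of the Max-Min Duality

Take any $\gamma>0$ and feasible $R,Q,\Omega,\Sigma$ with properties (a)–(c), and write $V=V_D=V_U$. These properties are symmetric in the two networks, because $\Phi(\gamma\Sigma',Q')=\Phi(\Sigma',\gamma Q')$ and likewise for $F$. It is therefore enough to argue for the downlink.

*Step 1: The pairs are solutions.* The function (15) is a sum over the links. By (c), $\Sigma_k$ maximizes its $k$-th term when $Q_k$ is fixed. So (11) gives

$$w_k\,r(S_k,H_{kk}Q_kH_{kk}^H)=\varphi_k(\gamma\Sigma_k,Q_k)-\gamma\operatorname{tr}(S_k\Sigma_k).\tag{19}$$

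Summing over $k$ and using (a) and (b), we obtain $W_D(R,Q)=V$. For every feasible $R'$, Equations (14) and (4) give

$$W_D(R',Q)\ge F(\gamma\Sigma,Q)-\gamma\langle R',\Sigma\rangle\ge V.$$

Thus $(R,Q)$ solves the max-min problem.

*Step 2: Condition (7).* Choose $\tilde R\in\mathcal A_R$ and $\tilde\Omega\in\mathcal A_\Omega$ with $\tilde R\succeq R$ and $\tilde\Omega\succeq\Omega$. By (4), they still satisfy (b). Hence $\Lambda_{\tilde R,\tilde\Omega}\le\Lambda_{R,\Omega}$, with equality at $(\Sigma,Q)$, and (c) is preserved. We may therefore assume that $R\in\mathcal A_R$ and $\Omega\in\mathcal A_\Omega$.

Feasibility provides $N\succeq0$ with $Q+N\in\mathcal A_Q$. Then

$$\langle\Omega,N\rangle=\langle\Omega,Q+N\rangle-\langle\Omega,Q\rangle=b-b=0.$$

The slack $L$ is treated in the same way.

*Step 3: Conditions (8) and (9).* Fix $k$ and write $H=H_{kk}$. For matrices $S',Q'\succeq0$, let

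$$\ell(S',Q')=w_k\,r(S',HQ'H^H)+\gamma\operatorname{tr}(\Sigma_kS')-\gamma\operatorname{tr}(\Psi_kQ').$$

Then

$$\ell(S_k,Q')\le\ell(S_k,Q_k)\le\ell(S',Q_k).\tag{20}$$

The left inequality follows from (c) by maximizing the $k$-th term of (15) over $\Sigma'_k$ with (11). The right inequality follows from (19) and from (11) at $S'$.

If $w_k>0$, the left inequality with $Q'=I$ shows that $r(S_k,HH^H)$ is finite. So the range of $H$ lies in the range of $S_k$. On that range, $r(S',HQ'H^H)=\log|S'+HQ'H^H|-\log|S'|$ is differentiable at $(S_k,Q_k)$. If $w_k=0$, then $\ell$ is linear.

In both cases, the first-order condition for the maximum over the cone $Q'\succeq0$ is (8). The first-order condition for the minimum over those $S'$ with the same range as $S_k$ is (9). This proves Theorem 1. □

### 5.4. Proof of the Min-Max Duality under Concavity

Under the assumptions of Theorem 2, Lemma 3 applies. We keep $\rho,\omega,J,V$ and the maximizer $(\gamma,\Sigma,Q)$ from its proof. As in [1,9], the idea is to replace each transmit constraint by a single linear constraint. Specifically, we find feasible $R$ and $\Omega$ with

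$$\tilde J(\Sigma',Q'):=F(\Sigma',Q')-\frac1b\langle R,\Sigma'\rangle\langle\Omega,Q'\rangle\le V\qquad\text{for all }\Sigma',Q'\succeq0.\tag{21}$$

Let $\mathcal O$ be the set of positive definite tuples in $\mathcal A_\Omega$, and fix $\Omega^0\in\mathcal O$. Every feasible $\Omega$ lies below some $\tilde\Omega\in\mathcal A_\Omega$. For $0<t<1$, the tuple $(1-t)\tilde\Omega+t\Omega^0$ belongs to $\mathcal O$, and

$$W_U\big((1-t)\tilde\Omega+t\Omega^0,\Sigma'\big)\le(1-t)W_U(\Omega,\Sigma')+tW_U(\Omega^0,\Sigma').$$

So $W_U(\cdot,\Sigma')$ has the same infimum over $\mathcal O$ as over $\mathcal F_\Omega$. The minimax theorem for $-W_U$ on $\mathcal F_\Sigma\times\mathcal O$ now gives

$$\inf_{\Omega\in\mathcal O}\ \max_{\Sigma'\in\mathcal F_\Sigma}W_U(\Omega,\Sigma')=V.$$

Let $v>V$, and choose $\Omega\in\mathcal O$ with $W_U(\Omega,\cdot)<v$ on $\mathcal F_\Sigma$. The set $\mathcal D=\{\Sigma'\succeq0:W_U(\Omega,\Sigma')\ge v\}$ is convex. It is nonempty, because a link with $w_kH_{kk}\ne0$ reaches any utility when it transmits alone with enough power. We have $\rho>1$ on $\mathcal D$. By the minimax theorem for $-\langle R,\Sigma'\rangle$ on $\mathcal F_R\times\mathcal D$, some feasible $R$ satisfies $\langle R,\cdot\rangle\ge b$ on $\mathcal D$.

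Now take any $\Sigma',Q'\succeq0$ and $t>\langle R,\Sigma'\rangle/b$. Then $\Sigma'/t\notin\mathcal D$, and (14) yields

$$F(\Sigma',Q')-t\langle\Omega,Q'\rangle=F(\Sigma'/t,tQ')-\langle\Omega,tQ'\rangle\le W_U(\Omega,\Sigma'/t)<v.$$

Letting $t\downarrow\langle R,\Sigma'\rangle/b$ gives (21) with $v$ in place of $V$. Let $v\downarrow V$ and take a limit point of $(R,\Omega)$ in the compact set $\mathcal F_R\times\mathcal F_\Omega$. This proves (21). Enlarging $R$ and $\Omega$ preserves (21), so we may take $R\in\mathcal A_R$ and $\Omega\in\mathcal A_\Omega$.

By (4), (14), and (21), we have $W_D(R,\cdot)\le V$ on $\mathcal F_Q$ and $W_U(\Omega,\cdot)\le V$ on $\mathcal F_\Sigma$. Since $C_D,C_U\ge V$, it follows that $C_D=C_U=V$ and that $R$ and $\Omega$ attain the outer infima in (5).

Finally, $J\le\tilde J\le V$. So $(\gamma\Sigma,Q)$ maximizes $\tilde J$, and $\langle R,\Sigma\rangle\langle\Omega,Q\rangle=b^2$. By (4), this is property (b). The computation (18), with $\langle R,\cdot\rangle/b$ and $\langle\Omega,\cdot\rangle/b$ in place of $\rho$ and $\omega$, gives property (c). By Section 5.3, the pairs $(R,Q)$ and $(\Omega,\Sigma)$ are reciprocal, solve (6), and have utility $V$. They therefore solve (5) as well.

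The case of a concave downlink follows by exchanging the two networks. This proves Theorem 2. □

### 5.5. The Duality Gap

The invalid step in [1] is in its Section 5.4, after Equation (185). There, every solution of a min-max problem is taken to satisfy the optimality conditions. This can fail when the inner problem has several separated maximizers.

In the network of Proposition 1, the uplink min-max solutions are $\Omega=(1,1)$ together with $\Sigma=(2,0)$ or $\Sigma=(0,2)$. Since $\mathcal Z=\{0\}$ and $\Omega\succ0$, the optimality conditions require the multipliers $\gamma Q_1$ and $\gamma Q_2$ to be equal. However, the uplink version of (9) gives $2/3$ for the active link and $0$ for the other one.

The same network refutes the zero duality gap asserted in [1, Section 5.5]. The power vectors $(2,0)$ and $(0,2)$ both have downlink utility $\log3$, and their average meets the constraints $Q_k\le1$ with equality. Hence the Lagrangian dual function is everywhere at least $\log3$, while the primal optimum is $\log(9/4)$.

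## 6. Conclusions and Future Work

The min-max duality of [1] does not hold for general interference networks. Under (A1) and (A2), its conclusions hold for the max-min problems, which describe transmitters that must guard against unknown noise. The reason is that both max-min values equal the supremum of the symmetric function (16). For strictly feasible constraints, the min-max version remains valid when one utility is concave in the transmit covariances.

Concavity is not necessary, as Section 4.1.2 shows. We leave open an exact description of the networks and constraints for which the min-max version holds.

## Appendix A. Polarity of the Feasible Sets

**Proof of Lemma 1.** All constant nullspaces are trivial, so (A2) holds. By (4), $\mathcal F_\Omega\subseteq\mathcal F_Q^\circ$.

Conversely, let $X\in\mathcal F_Q^\circ$. The semidefinite program $\sup\{\langle X,A\rangle:A\in\mathcal A_Q,\ A\succeq0\}$ is strictly feasible, and its value is at most $b$. By Slater's theorem [21, Section 5.9], it has no duality gap and the dual optimum is attained. That is, some $N\succeq0$ satisfies $\langle X+N,A\rangle\le b$ for all $A\in\mathcal A_Q$.

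A linear function that is bounded above on an affine space is constant there. So $X+N$ is orthogonal to $\mathcal Z$, and $X+N\in\nu C+\mathcal Z^\perp$ for some $\nu\le1$. With a positive definite $\Omega^0\in\mathcal A_\Omega$, we obtain

$$X\preceq X+N+(1-\nu)\Omega^0\in\mathcal A_\Omega .$$

Thus $\mathcal F_Q^\circ=\mathcal F_\Omega$. The other three identities in (A1) follow in the same way. □

**Convex corners.** Let $\mathcal F$ be a convex corner. Since $\mathcal F$ is bounded, $\mathcal F^\circ$ contains a positive multiple of the identity. The inclusion $\mathcal F\subseteq\mathcal F^{\circ\circ}$ is immediate.

Let $X\succeq0$ with $X\notin\mathcal F$. Then $X$ lies outside the closed convex set $\{A-N:A\in\mathcal F,\ N\succeq0\}$. So there is a tuple $Y\ne0$ such that $\langle Y,X\rangle$ exceeds the supremum of $\langle Y,\cdot\rangle$ on this set. Finiteness of the supremum forces $Y\succeq0$. The supremum is positive because $\mathcal F$ contains a positive definite tuple, and we scale $Y$ so that it equals $b$. Then $Y\in\mathcal F^\circ$ and $\langle Y,X\rangle>b$. Hence $\mathcal F^{\circ\circ}=\mathcal F$.

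## Appendix B. Proof of Lemma 4

Let $P_Q$ and $P_\Omega$ be the tuples of orthogonal projectors onto the constant nullspaces of $\mathcal A_Q$ and $\mathcal A_\Omega$. Feasible tuples satisfy $QP_Q=0$ and $\Omega P_\Omega=0$. In particular, $P_\Omega\in\mathcal F_\Omega^\circ=\mathcal F_Q$, so $P_\Omega P_Q=0$. Hence $P=I-P_Q-P_\Omega$ is a tuple of orthogonal projectors.

For feasible $Q$ and $\Omega$, we have $QP\Omega=Q\Omega$ and $\Omega PQ=\Omega Q$. Therefore

$$\langle PQP,\Omega\rangle=\langle Q,P\Omega P\rangle=\langle Q,\Omega\rangle\le b.$$

By (A1), it follows that $P\mathcal F_QP\subseteq\mathcal F_Q$ and $P\mathcal F_\Omega P\subseteq\mathcal F_\Omega$.

Regard these two compressed sets as sets of tuples on the range of $P$. They are polars of each other. Indeed, a tuple $X=PXP$ satisfies $\langle X,P\Omega P\rangle=\langle X,\Omega\rangle$, so it lies in the polar of $P\mathcal F_\Omega P$ exactly when it lies in $\mathcal F_Q$, and hence in $P\mathcal F_QP$. The other direction is symmetric. Each compressed set also contains a positive definite tuple, because a suitable average of finitely many feasible tuples has exactly the constant nullspaces as its kernels.

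Define $P'$ in the same way from $\mathcal A_\Sigma$ and $\mathcal A_R$. By (A2), $H_{ki}=P'_kH_{ki}P_i$. With (13), this shows that $\Phi$ and $G$ depend only on $P'\Sigma P'$ and $PQP$, and that they agree with the corresponding functions of the network restricted to the ranges of $P'$ and $P$. Restricting the supremum in (14) to $\Sigma=P'\Sigma P'$ gives

$$W_D(R,Q)=W_D(R,PQP)\ge W_D(P'RP',PQP).$$

The right side is the utility of the restricted network, and its arguments are feasible in the original one. So the two networks have the same value $V_D$, and likewise the same value $V_U$.

Apply Lemma 3 to the restricted network and extend the resulting tuples by zero. Properties (a) and (b) carry over. Property (c) carries over because (15) then depends only on $P'\Sigma'P'$ and $PQ'P$. □

## Appendix C. The Additional Assumptions Cannot Be Dropped

**Example 1: (A2) holds, but the values differ.** The construction uses the classical pattern of a semidefinite program with a duality gap. Let $K=1$, $w_1=1$, $H_{11}=(0,0,1,0)$, $B=\sqrt2$, and $\mathcal Y=\mathcal Y^\perp=\{0\}$. Let $C=\operatorname{diag}(0,0,1,1)$ and

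$$\mathcal A_Q=\left\{\begin{pmatrix}0&x&0&0\\x&y&0&0\\0&0&1+x&0\\0&0&0&1-x\end{pmatrix}:\ x,y\in\mathbb R\right\}.$$

Then $\mathcal Z$ is orthogonal to $C$, we have $b=2$, and

$$\mathcal A_\Omega=\{X=X^H:\ X_{22}=0,\ \ 2\operatorname{Re}X_{12}+X_{33}-X_{44}=0,\ \ X_{33}+X_{44}=2\}.$$

The positive semidefinite elements of $\mathcal A_Q$ are $\operatorname{diag}(0,y,1,1)$ with $y\ge0$. Those of $\mathcal A_\Omega$ have a vanishing second row and $X_{33}=X_{44}=1$, and they include $\operatorname{diag}(1,0,1,1)$. The constant nullspaces are thus spanned by the first and the second unit vector, respectively. So (A2) holds, and with it (C1)–(C4).

In the downlink, the largest received power is $1$ and the largest noise power is $\sqrt2$. In the uplink, the largest transmit power is $\sqrt2$, the noise power on the third antenna is at most $1$, and $C$ is a worst-case noise. Hence

$$V_D=C_D=\log\left(1+1/\sqrt2\right)<\log\left(1+\sqrt2\right)=V_U=C_U .$$

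**Example 2: (A1) and (C1)–(C4) hold, but there is no solution.** Let $K=2$, $w=(1,3)$, and

$$H_{11}=\begin{pmatrix}1\\0\end{pmatrix},\qquad H_{12}=\begin{pmatrix}1\\1\end{pmatrix},\qquad H_{21}=0,\qquad H_{22}=1.$$

Let $C=(1,1)$, $\mathcal Z=\{0\}$, $B=(\operatorname{diag}(1,0),1)$, and $\mathcal Y=\{0\}$. Write $a$ for the upper left entry of $R_1$. Then $\mathcal F_Q=[0,1]^2$ and $\mathcal F_\Omega=\{\Omega\succeq0:\Omega_1+\Omega_2\le2\}$ are polars of each other. So are $\mathcal F_R=\{R\succeq0:a+R_2\le2\}$ and $\mathcal F_\Sigma=\{\Sigma:0\preceq\Sigma\preceq B\}$. Conditions (C1)–(C4) hold, but $H_{12}$ violates (A2).

Choose $R_1=\operatorname{diag}(1-Q_2,t)$ and $R_2=1+Q_2$, and let $t\to\infty$. This shows

$$\inf_RW_D(R,Q)\le\log(1+Q_1)+3\log\left(1+\frac{Q_2}{1+Q_2}\right).$$

The right side is smaller than $v=\log2+3\log(3/2)$ unless $Q=(1,1)$, where it equals $v$. For $Q=(1,1)$, ignoring the second antenna of receiver 1 gives

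$$W_D(R,Q)\ge\log\left(1+\frac1{1+a}\right)+3\log\left(1+\frac1{2-a}\right).$$

This bound is strictly convex in $a$, with value $v$ and derivative zero at $a=0$. So $V_D=v$, and a solution would need $Q=(1,1)$ and $a=0$.

But $a=0$ forces $R_1=\operatorname{diag}(0,t)$ for some $t\ge0$. The rate of link 1 is then $\log(2+1/t)>\log2$, and the rate of link 2 is at least $\log(3/2)$. Hence the inner infimum is not attained.

## References

1. Dotzler, A.; Riemensberger, M.; Utschick, W. Minimax duality for MIMO interference networks. *Information* **2016**, *7*, 19.
2. Rashid-Farrokhi, F.; Liu, K.; Tassiulas, L. Transmit beamforming and power control for cellular wireless systems. *IEEE J. Sel. Areas Commun.* **1998**, *16*, 1437–1450.
3. Shi, S.; Schubert, M.; Boche, H. Downlink MMSE transceiver optimization for multiuser MIMO systems: Duality and sum-MSE minimization. *IEEE Trans. Signal Process.* **2007**, *55*, 5436–5446.
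4. Vishwanath, S.; Jindal, N.; Goldsmith, A. Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels. *IEEE Trans. Inf. Theory* **2003**, *49*, 2658–2668.
5. Viswanath, P.; Tse, D. Sum capacity of the vector Gaussian broadcast channel and uplink-downlink duality. *IEEE Trans. Inf. Theory* **2003**, *49*, 1912–1921.
6. Liu, A.; Liu, Y.; Xiang, H.; Luo, W. Duality, polite water-filling, and optimization for MIMO B-MAC interference networks and iTree networks. arXiv:1004.2484.
7. Yu, W. Uplink-downlink duality via minimax duality. *IEEE Trans. Inf. Theory* **2006**, *52*, 361–374.
8. Yu, W.; Lan, T. Transmitter optimization for the multi-antenna downlink with per-antenna power constraints. *IEEE Trans. Signal Process.* **2007**, *55*, 2646–2660.
9. Zhang, L.; Zhang, R.; Liang, Y.C.; Xin, Y.; Poor, H.V. On Gaussian MIMO BC-MAC duality with multiple transmit covariance constraints. *IEEE Trans. Inf. Theory* **2012**, *58*, 2064–2078.
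10. Chen, L.; You, S. The weighted sum rate maximization in MIMO interference networks: The minimax Lagrangian duality and algorithm. arXiv:1309.4034.
11. Shen, K.; Yu, W. Lagrangian duality of capacity regions of broadcast and multiple-access channels. arXiv:2612.44370.
12. Shen, K.; Attiah, K.M.; Chen, Y.; Yu, W. Connections between quadratic transform for fractional programming and Schur complement. arXiv:2609.21730.
13. Khan, A. The interference-conjugate transform: The tightest interference-linear surrogate for power control, scheduling and beamforming in wireless networks. arXiv:2610.37794.
14. Shen, K. Enhanced fractional programming for beamforming and its connection to Legendre transform. arXiv:2612.44929.
15. Shi, Q.; Razaviyayn, M.; Luo, Z.-Q.; He, C. An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel. *IEEE Trans. Signal Process.* **2011**, *59*, 4331–4340.
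16. Jenčová, A. Base norms and discrimination of generalized quantum channels. arXiv:1308.4030.
17. Boreland, G.; Todorov, I.G.; Winter, A. Information theoretic parameters of non-commutative graphs and convex corners. arXiv:2103.14091.
18. Diggavi, S.N.; Cover, T.M. The worst additive noise under a covariance constraint. *IEEE Trans. Inf. Theory* **2001**, *47*, 3072–3081.
19. Sion, M. On general minimax theorems. *Pac. J. Math.* **1958**, *8*, 171–176.
20. Rockafellar, R.T. *Convex Analysis*; Princeton University Press: Princeton, NJ, USA, 1970.
21. Boyd, S.; Vandenberghe, L. *Convex Optimization*; Cambridge University Press: Cambridge, UK, 2004.
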